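\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{Span}


\begin{document}

\title[A short convergence proof for enhanced RDR]{Enhanced randomized Douglas--Rachford methods: A short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Douglas--Rachford method solves a consistent linear system by averaging the iterate with its image under two random reflections. Guo, Xiang, Han, and Xie proved linear convergence in expectation when the two rows are drawn without replacement or by volume sampling, both with and without adaptive momentum. We give a short, self-contained proof of their theorems, with the same hypotheses and constants. The progress of a step is determined by the distance between the two \emph{single} reflections of the iterate, so the expected product of the reflections is never needed. One sum of squares then gives the rate and its positivity for both sampling rules. The momentum bound follows from the formula for the distance from a point to a line.
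\end{abstract}

\maketitle

\section{Introduction}

Large linear systems are often solved by methods that read only a few equations at a time. The standard example is the randomized Kaczmarz method, whose linear convergence in expectation is due to Strohmer and Vershynin \cite{SV}. Han, Su, and Xie \cite{HSX} obtained a similar rate for the randomized Douglas--Rachford (RDR) method, which reflects the iterate in two independently chosen hyperplanes and then averages. Independence lets the expected product of the reflections factorize.

Guo, Xiang, Han, and Xie \cite{GXHX} replaced the independent draws by sampling without replacement or by volume sampling. Their main theorem \cite[Theorem 3.2]{GXHX} gives a linear rate for this improved RDR (IRDR) method, and \cite[Theorem 4.5]{GXHX} extends it to a variant with adaptive momentum (AmRDR). Their proof is the only one we know. It evaluates the expected product of the two dependent reflections by a separate matrix expansion for each rule. It then proves that the resulting forms are definite by sorting coordinates by support and sign and examining equality in the Cauchy--Schwarz inequality. The momentum result uses two nondegeneracy calculations and an explicit formula for the correction caused by momentum.

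In this paper, we prove both theorems without these calculations. A reflection $\cR_j$ is an isometry and its own inverse, so
\begin{equation}\label{idea}
\|x-\cR_j\cR_i x\|=\|\cR_jx-\cR_ix\|.
\end{equation}
The left side determines the progress of a step. The right side contains no composition, and its square can be averaged under any joint law of $(i,j)$. The average is a weighted sum of the squares $\|r_ia_j-r_ja_i\|^2$, where $r$ is the residual and the $a_i$ are the rows. Both the matrices of \cite{GXHX} and their definiteness can be read from this sum.

Several ingredients have appeared before. For two subspaces, an operator form of \eqref{idea} follows from Bauschke et al.\ \cite[Proposition 3.5]{BBNPW}. The squares above occur, multiplied out, in the definiteness and nondegeneracy proofs of \cite{GXHX}, although the rate is not derived from them there. The final singular value estimate is the usual one \cite{SV,HSX}. The view of the momentum step as an orthogonal projection is taken from Zeng et al.\ \cite{ZHSX} and \cite{GXHX}. Our contribution is the shorter argument; the algorithms and rates belong to \cite{GXHX}.

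Section 2 fixes notation. Sections 3 and 4 state the results for IRDR and AmRDR, and Section 5 concludes. The appendix contains the proofs, which use only elementary linear algebra and no result from the references.

\section{Preliminaries}

\subsection{Notations}
Let $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. The matrix $A\in\R^{m\times n}$ has rows $a_1^\top,\dots,a_m^\top$ and pseudoinverse $A^\dagger$, and $F:=\|A\|_F^2=\sum_i\|a_i\|^2$. We write $\sigma_{\min}(B)$ for the least nonzero singular value of $B$. Thus $\|By\|\ge\sigma_{\min}(B)\|y\|$ for $y\in\Range(B^\top)$. Sums over $i\ne j$ run over ordered pairs.

\subsection{The randomized Douglas--Rachford method}
As in \cite{GXHX}, the system $Ax=b$ is always consistent and $\rank(A)\ge2$. For a starting point $x^0\in\R^n$, the nearest solution is
\[
x_*:=A^\dagger b+(I-A^\dagger A)x^0 .
\]
If $a_i\neq0$, the reflection in the $i$-th hyperplane is
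\[
\cR_ix:=x-2\,\frac{\langle a_i,x\rangle-b_i}{\|a_i\|^2}\,a_i .
\]
It is an isometry, it is its own inverse, and it fixes $x_*$. The RDR method draws $i$ and $j$ independently, with probabilities $\|a_i\|^2/F$ and $\|a_j\|^2/F$, and averages $x$ with $\cR_j\cR_ix$.

\section{RDR with dependent sampling strategies}\label{sec3}

The two rules of \cite{GXHX} draw an ordered pair of distinct indices:
\begin{align*}
\textbf{Strategy I}\text{ (without replacement):}\quad
&\PP(i,j)=\frac{\|a_i\|^2}{F}\cdot\frac{\|a_j\|^2}{F-\|a_i\|^2},\\
\textbf{Strategy II}\text{ (volume sampling):}\quad
&\PP(i,j)=\frac{\|a_i\|^2\|a_j\|^2-\langle a_i,a_j\rangle^2}{F^2-\|AA^\top\|_F^2}.
\end{align*}
The last denominator is the sum of the numerators over all pairs. All denominators are positive because $\rank(A)\ge2$, and zero rows are never drawn.

\begin{alg}[IRDR \cite{GXHX}]\label{alg1}
Fix $\alpha\in(0,1)$ and $x^0\in\R^n$. For $k=0,1,\dots$, draw a fresh pair $(i,j)$ by the chosen strategy and set
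\[
z^k=\cR_j\cR_ix^k,\qquad x^{k+1}=(1-\alpha)x^k+\alpha z^k .
\]
\end{alg}

\subsection{Convergence analysis}
The rates in \cite{GXHX} involve two $m\times m$ matrices. Put
\[
\Delta:=\sum_{\ell=1}^m\frac{\|a_\ell\|^2}{F-\|a_\ell\|^2},\qquad
g_{ij}:=1-\frac{\langle a_i,a_j\rangle^2}{\|a_i\|^2\|a_j\|^2},
\]
with $g_{ij}:=1$ if one of the two rows is zero. For $i\neq j$, let
\begin{align*}
M_{ii}&:=\Delta+1-\frac{\|a_i\|^2}{F-\|a_i\|^2},&
M_{ij}&:=-\frac{2\langle a_i,a_j\rangle}{F-\|a_j\|^2},\\
N_{ii}&:=\sum_{\ell=1}^m g_{i\ell}\|a_\ell\|^2,&
N_{ij}&:=-g_{ij}\langle a_i,a_j\rangle,
\end{align*}
and let $S_M:=(M+M^\top)/2$. To treat the strategies together, define $L$, $w_{ij}$, and $Z$ by
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & L & w_{ij} & Z\\ \hline
\text{Strategy I} & S_M & 1/(F-\|a_i\|^2) & F\\
\text{Strategy II} & N & g_{ij}/2 & (F^2-\|AA^\top\|_F^2)/2
\end{array}
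\]
so that in both cases
\begin{equation}\label{law}
\PP(i,j)=w_{ij}\|a_i\|^2\|a_j\|^2/Z\qquad(i\ne j).
\end{equation}

\begin{prop}\label{prop-sos}
For either strategy and every $r\in\R^m$,
\begin{equation}\label{sos}
r^\top Lr=\sum_{i\ne j}w_{ij}\,\|r_ia_j-r_ja_i\|^2 .
\end{equation}
Moreover, $L$ is positive definite.
\end{prop}

We may therefore define $\rho:=\sigma_{\min}^2(L^{1/2}A)/Z>0$. Explicitly,
\begin{equation}\label{rho}
\rho=\frac{\sigma_{\min}^2(S_M^{1/2}A)}{\|A\|_F^2}\ \ \text{(Strategy I)},\qquad
\rho=\frac{2\,\sigma_{\min}^2(N^{1/2}A)}{\|A\|_F^4-\|AA^\top\|_F^2}\ \ \text{(Strategy II)}.
\end{equation}
The main theorem reads as follows.

\begin{theorem}[{\cite[Theorem 3.2]{GXHX}}]\label{thm1}
Let $Ax=b$ be consistent, with $\rank(A)\ge2$. For either strategy, every $\alpha\in(0,1)$, every $x^0\in\R^n$, and every $k\ge0$, the iterates of Algorithm \ref{alg1} obey
\[
\E\big[\|x^k-x_*\|^2\big]\le\big(1-4\alpha(1-\alpha)\rho\big)^k\,\|x^0-x_*\|^2,
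\]
with $\rho$ as in \eqref{rho}.
\end{theorem}

\section{RDR with adaptive heavy-ball momentum}\label{sec4}

The AmRDR method adds a multiple of the previous step to the update. Put $x^{-1}:=x^0$. For a pair $(i,j)$ and $z^k=\cR_j\cR_ix^k$, write
\[
d^k:=x^k-z^k,\qquad p^k:=x^k-x^{k-1},\qquad \Pi_k:=x^k+\Span\{d^k,p^k\}.
\]
By the definition of the reflections, $d^k=2(u_ka_i+v_ka_j)$, where
\[
u_k:=\frac{\langle a_i,x^k\rangle-b_i}{\|a_i\|^2},\qquad
v_k:=\frac{\langle a_j,\cR_ix^k\rangle-b_j}{\|a_j\|^2}.
\]
The parameters of \cite[(11)]{GXHX} are
\begin{equation}\label{param}
\alpha_k:=\frac{\|p^k\|^2\,s_k}{D_k},\qquad \beta_k:=\frac{\langle d^k,p^k\rangle\, s_k}{D_k},
\end{equation}
where
\[
D_k:=\|d^k\|^2\|p^k\|^2-\langle d^k,p^k\rangle^2,\qquad
s_k:=\langle d^k,x^k\rangle-2(u_kb_i+v_kb_j).
\]
Since $Ax_*=b$, we have $s_k=\langle d^k,x^k-x_*\rangle$.

\begin{alg}[AmRDR \cite{GXHX}]\label{alg2}
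Fix $x^0\in\R^n$. For $k=0,1,\dots$, stop if $Ax^k=b$. Otherwise, draw fresh pairs by the chosen strategy until $z^k\ne x^k$, and set
\[
x^1=x^0-\tfrac12d^0\quad(k=0),\qquad x^{k+1}=x^k-\alpha_kd^k+\beta_kp^k\quad(k\ge1).
\]
\end{alg}

\begin{prop}\label{prop-proj}
Whenever $Ax^k\ne b$, the drawing ends almost surely, $D_k>0$ if $k\ge1$, and $x^{k+1}$ is the point of $\Pi_k$ nearest to $x_*$.
\end{prop}

\subsection{Convergence analysis}
Following \cite{GXHX}, put
\[
\tilde x^{k+1}:=\tfrac12(x^k+z^k),\qquad \zeta_k:=\langle d^k,p^k\rangle d^k-\|d^k\|^2p^k,
\]
and let $\theta_k$ be the angle between $\tilde x^{k+1}-x_*$ and $\zeta_k$. If either vector is zero, take $\cos\theta_k=0$. Let $\gamma_k$ be the minimum of $\cos^2\theta_k$ over the pairs $(i,j)$ with $\cR_j\cR_ix^k\ne x^k$. Since $\gamma_k$ depends on $x^{k-1}$ as well as $x^k$, we write out the conditioning on the past.

\begin{theorem}[{\cite[Theorem 4.5]{GXHX}}]\label{thm2}
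Let $Ax=b$ be consistent, with $\rank(A)\ge2$. For either strategy and every $x^0\in\R^n$, each step of Algorithm \ref{alg2} obeys
\[
\E\big[\|x^{k+1}-x_*\|^2\mid x^0,\dots,x^k\big]\le(1-\gamma_k)(1-\rho)\,\|x^k-x_*\|^2,
\]
with $\rho$ as in \eqref{rho}.
\end{theorem}

\section{Concluding remarks}

Both convergence theorems of \cite{GXHX} follow from one lower bound on the mean squared distance between two reflections of the same point. The sampling rule enters only through the weights in \eqref{law}. The argument therefore applies to any law of this form for which $w_{ij}>0$ whenever $a_j$ is not a multiple of $a_i$, with the symmetric matrix $L$ defined by \eqref{sos}. It does rely on having exactly two reflections. With three or more, as in \cite{HSX}, a composition remains on the right side of \eqref{idea}.

\section{Appendix. Proofs of the main results}

\subsection{Proofs for Section \ref{sec3}}

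\begin{proof}[Proof of Proposition \ref{prop-sos}]
The symmetric matrix of the quadratic form on the right of \eqref{sos} has entries
\[
\sum_{\ell\ne i}(w_{i\ell}+w_{\ell i})\|a_\ell\|^2\ \text{ at }(i,i),\qquad
-(w_{ij}+w_{ji})\langle a_i,a_j\rangle\ \text{ at }(i,j),\ i\ne j.
\]
For Strategy I this is $S_M$, because $\sum_{\ell\ne i}\|a_\ell\|^2=F-\|a_i\|^2$. For Strategy II it is $N$, because $g_{ii}\|a_i\|^2=0$.

If $r_i\ne0$, use $\rank(A)\ge2$ to choose a row $a_j$ that is not a multiple of $a_i$. Then $w_{ij}>0$ and $r_ia_j\ne r_ja_i$, so $r^\top Lr>0$.
\end{proof}

The next lemma serves both theorems.

\begin{lemma}\label{lem}
Let $x-x_*\in\Range(A^\top)$, draw $(i,j)$ by either strategy, and put $z=\cR_j\cR_ix$. Then $\E\big[\|x-z\|^2\big]\ge4\rho\,\|x-x_*\|^2$.
\end{lemma}

\begin{proof}
Let $r=Ax-b=A(x-x_*)$. Applying the isometry $\cR_j$ to $x$ and $z$ gives
\[
\|x-z\|^2=\|\cR_jx-\cR_ix\|^2
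=4\left\|\frac{r_ia_i}{\|a_i\|^2}-\frac{r_ja_j}{\|a_j\|^2}\right\|^2
=\frac{4\,\|r_ia_j-r_ja_i\|^2}{\|a_i\|^2\|a_j\|^2},
\]
where the last equality is seen by expanding both squares. Now average with \eqref{law} and use \eqref{sos}. Pairs containing a zero row contribute nothing to \eqref{sos}, since $a_i=0$ forces $r_i=0$. We obtain
\[
\E\big[\|x-z\|^2\big]=\frac4Z\,r^\top Lr=\frac4Z\,\|L^{1/2}A(x-x_*)\|^2\ge4\rho\,\|x-x_*\|^2,
\]
because $L$ is invertible and so $\Range(A^\top L^{1/2})=\Range(A^\top)$.
\end{proof}

The lemma applies to every iterate of either algorithm. Indeed, $x^0-x_*=A^\dagger(Ax^0-b)$ lies in $\Range(A^\top)$, and each step adds a linear combination of the $a_i$. The lemma also shows that $\rho\le1$, since $\|z-x_*\|=\|x-x_*\|$ gives $\|x-z\|\le2\|x-x_*\|$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $z=\cR_j\cR_ix$. Expanding $\|z-x_*\|^2=\|x-x_*\|^2$ gives
\begin{equation}\label{chord}
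\langle x-z,\,x-x_*\rangle=\tfrac12\|x-z\|^2,
\end{equation}
and hence
\begin{equation}\label{descent}
\|(1-\alpha)x+\alpha z-x_*\|^2=\|x-x_*\|^2-\alpha(1-\alpha)\|x-z\|^2 .
\end{equation}
Take $x=x^k$. By Lemma \ref{lem},
\[
\E\big[\|x^{k+1}-x_*\|^2\mid x^k\big]\le\big(1-4\alpha(1-\alpha)\rho\big)\|x^k-x_*\|^2 .
\]
The theorem follows by taking expectations and using induction on $k$.
\end{proof}

\subsection{Proofs for Section \ref{sec4}}
Write $e^k:=x^k-x_*$.

\begin{proof}[Proof of Proposition \ref{prop-proj}]
Since $e^k\ne0$, Lemma \ref{lem} shows that a draw gives $d^k\ne0$ with positive probability. The drawing therefore ends almost surely. For the accepted pair, \eqref{chord} gives
\[
s_k=\langle d^k,e^k\rangle=\tfrac12\|d^k\|^2>0 .
\]
It remains to show that $x^{k+1}$ is well defined and that $e^{k+1}$ is orthogonal to $d^k$ and $p^k$. For $k=0$ this holds because $e^1=e^0-\frac12d^0$ and $p^0=0$.

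Let $k\ge1$. By induction, $e^k$ is orthogonal to $d^{k-1}$ and $p^{k-1}$, hence to their linear combination $p^k$. Also $p^k=e^k-e^{k-1}\ne0$, because $\langle d^{k-1},p^k\rangle=-s_{k-1}\neq0$. As $e^k$ is orthogonal to $p^k$ but not to $d^k$, these two vectors are linearly independent, and $D_k>0$. Finally, \eqref{param} gives
\begin{align*}
\langle p^k,e^{k+1}\rangle&=-\alpha_k\langle d^k,p^k\rangle+\beta_k\|p^k\|^2=0,\\
\langle d^k,e^{k+1}\rangle&=s_k-\alpha_k\|d^k\|^2+\beta_k\langle d^k,p^k\rangle=0. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix $x^0,\dots,x^k$. The set $\tilde x^{k+1}+\R\zeta_k$ lies in $\Pi_k$, and its squared distance from $x_*$ is $(1-\cos^2\theta_k)\|\tilde x^{k+1}-x_*\|^2$. By Proposition \ref{prop-proj} and \eqref{descent} with $\alpha=\frac12$,
\[
\|e^{k+1}\|^2\le(1-\cos^2\theta_k)\|\tilde x^{k+1}-x_*\|^2\le(1-\gamma_k)\Big(\|e^k\|^2-\tfrac14\|d^k\|^2\Big).
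\]
The accepted pair has the law of a single draw conditioned on $d^k\neq0$. This conditioning divides the mean of $\|d^k\|^2$ by the probability of acceptance, so by Lemma \ref{lem} the mean is still at least $4\rho\|e^k\|^2$. Averaging the displayed inequality completes the proof.
\end{proof}

\end{document}
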